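\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\up}{\overline{v}}
\newcommand{\lo}{\underline{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{Geometric Descent on the Duality Gap\\
for Quantum Zero-Sum Games with Few Near-Best Responses}
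\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many gradient queries are needed to solve a 2-player quantum zero-sum game to high accuracy. The strategies are $n\times n$ density matrices and the payoffs lie in $[0,1]$. Suppose that, at some equilibrium, the payoff operator of each player has at most $k$ eigenvalues within $\rho$ of the value of the game. We give a deterministic descent method that reaches duality gap $\delta$ with
\[
O\Big(\Big(k^2+\frac{\log n}{\rho}\Big)\log\frac1\delta\Big)
\]
gradient queries, without knowing $k$ or $\rho$. It needs no uniqueness, strict complementarity, error bound or warm start. To our knowledge, all earlier query bounds under this assumption are polynomial in $1/\delta$ or in $n$, or involve a further condition measure of the game. For deterministic algorithms the bound is optimal up to logarithmic factors: $\Omega(k^2+\rho^{-1}\log(\rho/\delta))$ queries are necessary when $\rho\le 1/20$ and $\delta$ is polynomially small in $\rho/k$. The assumption is needed for both players. If it holds for only one of them, deterministic algorithms need $\Omega(1/\sqrt\delta)$ queries, even for $k=1$ and constant $\rho$.
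\end{abstract}

\section{Introduction}

This paper concerns algorithms for Nash equilibria in 2-player quantum zero-sum games. Each player chooses a density matrix, and the payoff is bilinear in the two choices \cite{JW09}. Matrix games are the diagonal case. Quantum games are related to semidefinite programming much as matrix games are related to linear programming \cite{ITT24}.

A strategy has about $n^2$ real parameters, so interior point methods become expensive quickly, and gradient methods are the usual alternative. They reach duality gap $\delta$ in $O(\log n/\delta)$ steps \cite{Nem04,VVMPJ25}. Geometric convergence is harder to obtain. In matrix games, it is known at rates governed by condition measures that can be arbitrarily bad even in fixed dimension \cite{GPS12,WLZL21}. In quantum games it can fail altogether: optimistic gradient descent/ascent may converge at only a polynomial rate already for qubits \cite{SVX26}.

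Fasoulakis, Markakis, Roussakis and Santorinaios \cite{FMRS25} took a different route for matrix games. They descend directly on the duality gap, and find each direction by a linear program whose constraints are the current $\rho$-best responses. This takes $O(\rho^{-1}\log(1/\delta))$ iterations, with no condition measure. The cost of an iteration depends on the number of $\rho$-best responses, which their analysis does not bound. Their method suggests a principle: the difficulty of reaching high accuracy is concentrated in the near-best responses, and the rest of the game matters only at precision $\rho$.

We prove a quantitative form of this principle for quantum games, counting every access to the payoffs. The quantum case has an obstacle of its own. The near-best responses now form an eigenspace, which rotates at every step. There is no finite list of strategies to identify, and restricting the direction-finding problem to the current eigenspace does not allow a step of order $\rho$.

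\subsection{Our Contributions}

Call a game \emph{$(k,\rho)$-separated} if it has an equilibrium at which the payoff operator of each player has at most $k$ eigenvalues within $\rho$ of the value (Definition~\ref{def:sep}). Nothing is assumed about the positions of these eigenvalues, or about other equilibria.

Our main result, Theorem~\ref{thm:main}, is that a $(k,\rho)$-separated game can be solved to duality gap $\delta$ with $O((k^2+\rho^{-1}\log n)\log(1/\delta))$ gradient queries. The algorithm is deterministic and does not need $k$ or $\rho$. In exact real arithmetic, with an eigendecomposition counted as $O(n^3)$ operations, its remaining work is $n^3\poly(k,1/\rho,\log n)\log^2(1/\delta)$. A game given explicitly has $n^4$ coefficients, and a query then costs $O(n^4)$ operations. Hence the running time is nearly linear in the input size whenever $k$, $1/\rho$ and $\log(1/\delta)$ are polylogarithmic in $n$.

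The algorithm, presented in Section~\ref{sec:alg}, rests on three ideas.
\begin{itemize}
\item In the direction-finding problem, responses far from the best are penalized instead of deleted. This makes a step of constant length safe when eigenspaces rotate.
\item The iterates stay in a convex set on which the near-best eigenspaces have dimension $O(k)$. Thus an assumption at a single equilibrium controls the whole trajectory.
\item At duality gap $V$, an equilibrium strategy lies within $O(\sqrt{V/\rho})$ of its compression to the current eigenspace. With $O(k^2)$ queries we learn every payoff that involves a compressed strategy. The unknown part is a product of two errors, one for each player, so it has size $O(V/\rho)$. Handling it to relative accuracy of order $\rho$ decreases $V$ by a constant factor.
\end{itemize}

In Section~\ref{sec:lower} we prove three lower bounds for deterministic algorithms. First, $\Omega(k^2)$ queries are needed when $\delta\le 1/(4k^4)$. Second, $\Omega(\rho^{-1}\log(\rho/\delta))$ queries are needed when $\rho\le1/20$ and $\delta\le\rho^2$, already for $k=1$. Third, if only one player is separated, $\Omega(1/\sqrt\delta)$ queries are needed in dimension $n=O(1/\sqrt\delta)$.

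\subsection{Related Work}

Our starting point is \cite{FMRS25}. We take from it the descent on the duality gap, the use of approximate best responses, and the step towards the solution of an auxiliary problem. Lemma~\ref{lem:step} extends its step-size argument to matrices that do not commute.

Descent directions built from nearly extreme eigenvalues go back to Cullum, Donath and Wolfe \cite{CDW75}, and appear in the bundle methods of \cite{HR00,Ous00}. Ding and Grimmer \cite{DG23} prove eventual linear convergence of spectral bundle methods under strict complementarity, with constants that depend on the instance. Frank--Wolfe methods for smooth minimization over density matrices have linear rates under related assumptions \cite{DFXY20,Gar23}. Closest to our assumption is the generalized strict complementarity of Garber and Kaplan \cite{GK21}, an eigenvalue gap at a position that may exceed the rank of the solution. They use it to run the extragradient method with low-rank projections from a warm start, at rate $O(1/t)$. Interior point methods need no separation. The method of \cite{HJSTZ22} takes about $n^{4.5}+n^{2\omega}$ operations per bit of accuracy on programs of the present size, where $\omega$ is the matrix multiplication exponent.

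Several of our tools are borrowed. Lemma~\ref{lem:local} is a form of the approximate complementarity used in \cite{DYCTU21}. Rescaling a cone along a subspace is familiar from projection and rescaling algorithms \cite{PS17}. Karmarkar, O'Carroll and Sidford \cite{KOS26} split a payoff matrix into a learned model and a residual that is small in a local norm, and obtain $\widetilde O(\delta^{-2/3})$ queries for matrix games. Our inner solver combines dual extrapolation \cite{Nes07} with the implicit treatment of one summand, as in \cite{Tse00}. It computes the implicit step by the ellipsoid method for monotone operators \cite{Lut85}. The lower bounds adapt the chain constructions of \cite{Nem92,IAGM20,ZHZ22} to density matrices.

\section{Preliminaries}

Let $\HH_n$, with $n\ge2$, be the real space of $n\times n$ Hermitian matrices, with $\ip XY=\tr(XY)$. We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the trace, Frobenius and operator norms, and $|\cdot|$ for the Euclidean norm of a vector. The strategies, or \emph{states}, form the set $\D_n=\{X\succeq0:\tr X=1\}$.

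A game is a linear map $\A:\HH_n\to\HH_n$ such that $0\le\ip X{\A(Y)}\le1$ for all $X,Y\in\D_n$. The row player chooses $X$ to maximize this payoff, and the column player chooses $Y$ to minimize it. This includes every payoff $\tr(R(X\otimes Y))$ with $0\preceq R\preceq I$. The \emph{payoff operators} at $(X,Y)$ are $\A(Y)$ and $\A^*(X)$, where $\A^*$ is the adjoint.

\begin{definition}[Duality gap]
Let $\up(Y)=\lambda_{\max}(\A(Y))$ and $\lo(X)=\lambda_{\min}(\A^*(X))$. The duality gap of a profile is $V(X,Y)=\up(Y)-\lo(X)$. A Nash equilibrium is a profile with $V(X,Y)=0$.
\end{definition}

By the minimax theorem, equilibria exist and $v=\min\up=\max\lo$ is the value of the game. The gap is the sum of the two regrets, so a profile with $V\le\delta$ is a $\delta$-Nash equilibrium.

\begin{definition}[Separated game]\label{def:sep}
Let $k\ge1$ be an integer and $\rho\in(0,1]$. A game is $(k,\rho)$-separated if it has an equilibrium $(X^*,Y^*)$ such that at most $k$ eigenvalues of $\A(Y^*)$ are larger than $v-\rho$, and at most $k$ eigenvalues of $\A^*(X^*)$ are smaller than $v+\rho$. Eigenvalues are counted with multiplicity.
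\end{definition}

The property is preserved when $k$ increases or $\rho$ decreases, and every game is $(n,1)$-separated. For an example with small $k$, consider a payoff $\ip XH-\ip Y{H'}+w(X,Y)$, where $w$ is bilinear and $|w|\le\rho/2$ on states. Suppose that in each of $H$ and $H'$, the largest eigenvalue exceeds the $(k+1)$-st by at least $2\rho$. By Weyl's inequality the game is $(k,\rho)$-separated, however degenerate the interaction $w$ may be.

Exchanging the players gives the game $\A^\sharp(X)=\tr(X)I-\A^*(X)$. It has value $1-v$, the same duality gap and the same separation. We therefore state most lemmas for the column player only.

A \emph{gradient query} submits $(X,Y)\in\D_n\times\D_n$ and receives $(\A(Y),\A^*(X))$. By linearity, two queries evaluate these maps at arbitrary Hermitian matrices. All other work is counted in exact real arithmetic, with elementary functions at unit cost and an eigendecomposition at cost $O(n^3)$.

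For $t\in[0,1]$ we put $\A_t(W)=\A(W)-t\tr(W)I$. This matrix has operator norm at most $1$ when $W$ is a state. The spectral decomposition then gives
\begin{equation}\label{eq:norm}
\|\A_t(W)\|_\infty\le\|W\|_1\qquad\text{for all }W\in\HH_n.
\end{equation}

\subsection{Warmup: Near-Best Responses as Eigenspaces}

Fix a profile $(X,Y)$ and a threshold $\sigma\in(0,1]$. Let $P$ project onto the eigenspaces of $\A(Y)$ with eigenvalue at least $\up(Y)-\sigma$. Let $P'$ project onto the eigenspaces of $\A^*(X)$ with eigenvalue at most $\lo(X)+\sigma$. We call these the \emph{$\sigma$-best-response projectors}. Throughout, $Q=I-P$ and $Q'=I-P'$. By definition,
\begin{equation}\label{eq:slack}
\A(Y)\preceq\up(Y)I-\sigma Q,\qquad \A^*(X)\succeq\lo(X)I+\sigma Q'.
\end{equation}

\begin{lemma}\label{lem:local}
Every equilibrium $(X^*,Y^*)$ satisfies $\tr(QX^*)\le V(X,Y)/\sigma$ and $\tr(Q'Y^*)\le V(X,Y)/\sigma$.
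\end{lemma}
\begin{proof}
By \eqref{eq:slack}, $\lo(X)\le v\le\ip{X^*}{\A(Y)}\le\up(Y)-\sigma\tr(QX^*)$. The second claim is symmetric.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that a state $Y'$ satisfies $\A(Y')\preceq tI+\gamma Q$. If $\varepsilon\in[0,1]$ and $\varepsilon\gamma\le(1-\varepsilon)\sigma$, then
\[
\up\big((1-\varepsilon)Y+\varepsilon Y'\big)\le(1-\varepsilon)\up(Y)+\varepsilon t.
\]
\end{lemma}
\begin{proof}
Add $1-\varepsilon$ times the first inequality of \eqref{eq:slack} to $\varepsilon$ times the hypothesis. The coefficient of $Q$ in the sum is not positive.
\end{proof}

\begin{remark}
In a matrix game, with $\gamma=1$ and $t\ge0$, the hypothesis says that every $\sigma$-best response to $Y$ earns at most $t$ against $Y'$. These are the constraints of \cite{FMRS25}, and their step $\varepsilon=\sigma/2$ is allowed. The literal quantum analogue, $P\A(Y')P\preceq tP$, is too weak. For $0<a\le1/2$ and $\sigma\le1/2$, take
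\[
\A(Y)=\begin{pmatrix}\frac12+a&0\\0&0\end{pmatrix},\qquad
\A(Y')=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
The compression to $P$ predicts a decrease of $\varepsilon a$. The actual change in $\up$ is at least $-\varepsilon a+\varepsilon^2/4$, which is positive for $\varepsilon>4a$.
\end{remark}

\section{Descent on the Duality Gap: Theoretical Analysis}\label{sec:alg}

We first describe the algorithm for given $k$ and $\rho$, and remove the need to know them in Section~\ref{sec:doubling}. We use the constants
\[
\sigma=\rho/16,\qquad \alpha=\sigma/16.
\]
Directions come from the following eigenvalue problem, which we only need to solve to accuracy $\alpha$.

\begin{definition}[Direction problem]
Given orthogonal projectors $P,P'$, a scale $\tau\in(0,1]$ and a target $t\in[0,1]$, let
\[
D=P+\sqrt\tau\,Q,\qquad E=P'+\sqrt\tau\,Q'.
\]
For $\hat Y,Z\in\HH_n$, write $W=E\hat YE$ and define the block diagonal matrix
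\begin{equation}\label{eq:L}
\LL(\hat Y,Z)=\diag\Big(\ \tfrac1\tau D\A_t(W)D,\quad
\A_t(W)+\tfrac\rho2\tr(\hat Y)I-Z,\quad
\tfrac12\tr\hat Y-\tr W\ \Big)\in\HH_{2n+1}.
\end{equation}
The direction problem is to minimize $\lambda_{\max}(\LL(\hat Y,Z))$ over $\hat Y\in\D_n$ and $\|Z\|_F\le\rho\sqrt k/2$.
\end{definition}

The direction will be $W/\tr W$. The first block asks for the hypothesis of Lemma~\ref{lem:step}. The second asks that the direction itself have few near-best responses. The third keeps $\tr W$ away from zero.

\subsection{The Main Algorithm}

Each iteration takes the midpoint of $[\lo(X),\up(Y)]$ as a target for both players. At least one of them can attain it, and a player who finds a direction moves halfway towards it. The two low-accuracy computations in the algorithms are done by the solver of Section~\ref{sec:cost}.

\begin{tcolorbox}[title={Algorithm 1: Descent on the duality gap.}]
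\textsc{Input}: gradient access to $\A$, and parameters $k$, $\rho$, $\delta$.\\
\textsc{Output}: a profile with duality gap at most $\delta$, if the game is $(k,\rho)$-separated.
\begin{enumerate}
\item Compute a profile $(X_0,Y_0)$ with $V(X_0,Y_0)\le\sigma/4$.
\item Set $Y=\mathrm{FindDirection}(\A,0,0,1,\up(Y_0))$ and\\
$X=\mathrm{FindDirection}(\A^\sharp,0,0,1,1-\lo(X_0))$.
\item While $V(X,Y)>\delta$:
\begin{enumerate}
\item Compute the $\sigma$-best-response projectors $P,P'$ at $(X,Y)$.
\item Set $\tau=V(X,Y)/\sigma$ and $t=(\up(Y)+\lo(X))/2$.
\item Set $Y'=\mathrm{FindDirection}(\A,P,P',\tau,t)$ and\\
$X'=\mathrm{FindDirection}(\A^\sharp,P',P,\tau,1-t)$.
\item If $Y'\ne\textsc{fail}$, set $Y=(Y+Y')/2$. If $X'\ne\textsc{fail}$, set $X=(X+X')/2$.
\end{enumerate}
\item Return $(X,Y)$.
\end{enumerate}
\end{tcolorbox}

\begin{tcolorbox}[title={Algorithm 2: FindDirection$(\A,P,P',\tau,t)$.}]
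\begin{enumerate}
\item Compute a feasible point $(\hat Y,Z)$ of the direction problem whose objective is within $\alpha$ of the minimum.
\item If $\lambda_{\max}(\LL(\hat Y,Z))>\alpha$, return \textsc{fail}.
\item Otherwise return $Y'=W/\tr W$, where $W=E\hat YE$.
\end{enumerate}
\end{tcolorbox}

\subsection{Proof of Correctness and Rate of Convergence}

The rest of this section proves the following theorem.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm which, given $\delta\in(0,1/2]$ and gradient access to a game, returns a profile with duality gap at most $\delta$. If the game is $(k,\rho)$-separated, it uses
\[
O\Big(\Big(k^2+\frac{\log n}{\rho}\Big)\log\frac1\delta\Big)
\]
gradient queries and $n^3\poly(k,1/\rho,\log n)\log^2(1/\delta)$ other operations. It is not given $k$ or $\rho$, and the hidden constants are absolute.
\end{theorem}

In this subsection the game is $(k,\rho)$-separated, and $(X^*,Y^*)$ is the equilibrium of Definition~\ref{def:sep}. We begin with the invariant that bounds the ranks of the projectors.

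\begin{definition}[Tame strategy]
A column strategy $Y$ is tame if there is $Z\in\HH_n$ with
\[
\A(Y)\preceq(v-2\sigma)I+Z\qquad\text{and}\qquad\|Z\|_F\le2\rho\sqrt k.
\]
A row strategy is tame if it is tame as a column strategy of $\A^\sharp$.
\end{definition}

\begin{lemma}\label{lem:tame}
The tame strategies of each player form a convex set. If $X$ and $Y$ are tame, both $\sigma$-best-response projectors have rank at most $1024k$.
\end{lemma}
\begin{proof}
The conditions are jointly convex in $(Y,Z)$, which gives the first claim. List eigenvalues in decreasing order. If $\lambda_i(\A(Y))\ge\up(Y)-\sigma$, then
\[
v-\sigma\le\lambda_i(\A(Y))\le v-2\sigma+\lambda_i(Z),
\]
so $\lambda_i(Z)\ge\sigma$. There are at most $\|Z\|_F^2/\sigma^2\le1024k$ such indices. The bound for $P'$ is symmetric.
\end{proof}

The next two lemmas say when a direction is found, and what it provides.

\begin{lemma}\label{lem:complete}
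If $t\ge v$ and $\tr(Q'Y^*)\le\tau$, then $\mathrm{FindDirection}(\A,P,P',\tau,t)$ does not fail.
\end{lemma}
\begin{proof}
It suffices to show that the minimum of the direction problem is at most $0$. Define $s$ by
\[
\frac1s=\tr(E^{-1}Y^*E^{-1})=\tr(P'Y^*)+\frac{\tr(Q'Y^*)}{\tau}\le2,
\]
and take $\hat Y=sE^{-1}Y^*E^{-1}\in\D_n$. Then $W=sY^*$ and $\tr W=s\ge1/2$, so the third block of \eqref{eq:L} is at most $0$.

Let $\Pi$ project onto the eigenspaces of $\A(Y^*)$ with eigenvalue larger than $v-\rho$. It has rank at most $k$, and $\A(Y^*)\preceq vI-\rho(I-\Pi)$. Since $t\ge v$,
\[
\A_t(W)=s\big(\A(Y^*)-tI\big)\preceq-\frac\rho2(I-\Pi)\preceq0.
\]
Hence the first block is negative semidefinite. So is the second, for the feasible choice $Z=\rho\Pi/2$.
\end{proof}

\begin{lemma}\label{lem:sound}
If $\mathrm{FindDirection}(\A,P,P',\tau,t)$ does not fail, it returns a state $Y'$ with
\begin{equation}\label{eq:sound}
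\A(Y')\preceq\Big(t+\frac{\sigma\tau}4\Big)I+\frac\sigma4Q.
\end{equation}
If in addition $t\le v+2\sigma$, then $Y'$ is tame.
\end{lemma}
\begin{proof}
We have $\LL(\hat Y,Z)\preceq\alpha I$. Let $s=\tr W$. The third block gives $s\ge1/2-\alpha\ge1/4$, and $E^2\preceq I$ gives $s\le1$. Thus $Y'$ is a state, and $\A_t(W)=s(\A(Y')-tI)$.

Multiplying the first block by $D^{-1}$ on both sides gives $\A_t(W)\preceq\alpha\tau D^{-2}=\alpha(\tau P+Q)$. Dividing by $s$ and using $\alpha/s\le\sigma/4$ proves \eqref{eq:sound}. The second block gives
\[
\A(Y')-tI\preceq\frac{\alpha-\rho/2}{s}I+\frac Zs\preceq-4\sigma I+\frac Zs .
\]
Since $\|Z/s\|_F\le2\rho\sqrt k$, the last claim follows.
\end{proof}

We can now show that the duality gap decreases geometrically, at an absolute rate.

\begin{lemma}\label{lem:decrease}
The two calls in step 2 of Algorithm 1 do not fail. At the start of every iteration, $X$ and $Y$ are tame and $V(X,Y)\le\sigma$. Every iteration multiplies the duality gap by at most $7/8$, so there are at most $\lceil8\ln(1/\delta)\rceil$ iterations.
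\end{lemma}
\begin{proof}
The first call in step 2 has $\tau=1$, $Q=Q'=I$ and $v\le t\le v+\sigma/4$. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, it returns a tame $Y$. The proof of Lemma~\ref{lem:sound} gives $\A(Y)-tI\preceq\frac\sigma4(\tau P+Q)=\frac\sigma4I$, so $\up(Y)\le v+\sigma/2$. Symmetrically, $X$ is tame and $\lo(X)\ge v-\sigma/2$. This proves the invariant for the first iteration.

Consider an iteration that starts with the invariant, and let $V=V(X,Y)$. Then $\tau\in(0,1]$ and $|t-v|\le V/2\le2\sigma$. Suppose that a direction $Y'$ is returned. It is tame by Lemma~\ref{lem:sound}, and so is $(Y+Y')/2$ by Lemma~\ref{lem:tame}. Since $t=\up(Y)-V/2$ and $\sigma\tau=V$, inequality \eqref{eq:sound} reads
\[
\A(Y')\preceq\Big(\up(Y)-\frac V4\Big)I+\frac\sigma4Q.
\]
By Lemma~\ref{lem:step} with $\varepsilon=1/2$, the update decreases $\up$ by at least $V/8$. Symmetrically, if $X'$ is returned, the update keeps $X$ tame and increases $\lo$ by at least $V/8$. A call that fails changes nothing.

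It remains to see that some call succeeds. By Lemma~\ref{lem:local}, both $\tr(Q'Y^*)$ and $\tr(QX^*)$ are at most $\tau$. If $t\ge v$, Lemma~\ref{lem:complete} applies to the call for $Y'$. Otherwise $1-t\ge1-v$, and it applies to the call for $X'$.
\end{proof}

\subsection{The Cost of Finding a Direction}\label{sec:cost}

The map $\LL$ may have norm of order $1/\tau$, so a gradient method applied to it directly would slow down as the gap shrinks. The next lemma shows that the large part of $\LL$ has low rank and can be learned exactly. It is here that both players' projectors are needed.

\begin{lemma}\label{lem:split}
Let $P,P'$ have ranks $r,r'$, and let $q=r^2+r'^2$. Then $\LL=\K+\U$ for linear maps with the following properties.
\begin{enumerate}
\item[(i)] $\K$ is a sum of $q$ maps of rank at most one, which can be computed with $O(q)$ queries and $O((q+1)n^3)$ operations. Moreover, $\|\K(\hat Y,Z)\|_\infty\le(3/\tau)\|\hat Y\|_1$.
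\item[(ii)] An application of $\U$ or $\U^*$ costs $O(1)$ queries and $O(n^3)$ operations, and for all $\hat Y,Z\in\HH_n$,
\begin{equation}\label{eq:U}
\|\U(\hat Y,Z)\|_\infty\le4\big(\|\hat Y\|_1^2+\|Z\|_F^2\big)^{1/2}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Define $\N(H)=PHQ+QHP+\sqrt\tau\,QHQ$, and define $\N'$ in the same way from $P',Q'$. Then
\[
DHD=PHP+\sqrt\tau\,\N(H),\qquad E\hat YE=P'\hat YP'+\sqrt\tau\,\N'(\hat Y).
\]
The matrix $P-Q$ is unitary, and $PHQ+QHP=\frac12\big(H-(P-Q)H(P-Q)\big)$. Hence $\N$ and $\N'$ increase the trace norm and the operator norm by a factor of at most $2$. Substituting the two identities, the first block of $\LL$ equals
\begin{equation}\label{eq:split}
\frac1\tau P\A_t(E\hat YE)P\;+\;\frac1{\sqrt\tau}\,\N\big(\A_t(P'\hat YP')\big)\;+\;\N\big(\A_t(\N'(\hat Y))\big).
\end{equation}
Let $\K$ consist of the first two terms, placed in the first block, and let $\U=\LL-\K$.

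Choose orthonormal bases $(B_i)$ of $P\HH_nP$ and $(B'_j)$ of $P'\HH_nP'$. They have $r^2$ and $r'^2$ elements. The first two terms of \eqref{eq:split} are
\[
\frac1\tau\sum_i\ip{E\A_t^*(B_i)E}{\hat Y}\,B_i
+\frac1{\sqrt\tau}\sum_j\ip{B'_j}{\hat Y}\,\N\big(\A_t(B'_j)\big).
\]
So $\K$ is determined by the matrices $\A^*(B_i)$ and $\A(B'_j)$. By \eqref{eq:norm}, the two terms together have operator norm at most $(1/\tau+2/\sqrt\tau)\|\hat Y\|_1$. This proves (i).

Again by \eqref{eq:norm}, the three blocks of $\U(\hat Y,Z)$ have operator norms at most
\[
4\|\hat Y\|_1,\qquad\tfrac32\|\hat Y\|_1+\|Z\|_F,\qquad\tfrac32\|\hat Y\|_1 .
\]
This gives \eqref{eq:U}. The formulas for $\U$ and its adjoint involve a constant number of matrix products and evaluations of $\A$ or $\A^*$.
\end{proof}

For a map split in this way, the number of queries depends only on the bounded part.

\begin{lemma}\label{lem:solver}
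Let $m\le2n+1$, $R\ge0$, $M\ge1$, $\alpha\in(0,1]$, and $\W=\D_n\times\{Z\in\HH_n:\|Z\|_F\le R\}$. Let $\LL=\K+\U$ be a sum of linear maps from $\HH_n\times\HH_n$ to $\HH_m$. Suppose that $\U$ satisfies \eqref{eq:U}, and that $\K$ satisfies \eqref{eq:U} with $M$ in place of $4$ and is given explicitly as a sum of $q$ maps of rank at most one. Then a deterministic algorithm finds $\Xi\in\D_m$ and $w\in\W$ with
\begin{equation}\label{eq:auxgap}
\lambda_{\max}(\LL(w))-\min_{w'\in\W}\ip\Xi{\LL(w')}\le\alpha
\end{equation}
in $O((\log n+R^2)/\alpha)$ steps. A step uses $O(1)$ applications of $\U$ and $\U^*$, and
\[
O\big((q+1)^2(n^3+qn^2)\log(nM(1+R)/\alpha)\big)
\]
other operations.
\end{lemma}

The proof is in Appendix~\ref{app:solver}. Inequality \eqref{eq:auxgap} implies that $w$ minimizes $\lambda_{\max}(\LL(\cdot))$ over $\W$ to within $\alpha$. So Lemmas~\ref{lem:split} and~\ref{lem:solver} implement FindDirection, with $R=\rho\sqrt k/2$ and $M=3/\tau$. If $r,r'\le1024k$ and $\delta\le\tau\le1$, one call costs
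\begin{equation}\label{eq:callcost}
O\Big(k^2+\frac{\log n}\rho\Big)\ \text{queries}\qquad\text{and}\qquad
n^3\poly(k,1/\rho,\log n)\log\frac1\delta\ \text{other operations}.
\end{equation}
Step 1 of Algorithm 1 is the case $\LL(Y,Z)=\A(Y)$, $\K=0$, $R=0$ of Lemma~\ref{lem:solver}, with accuracy $\sigma/4$. It also obeys \eqref{eq:callcost}.

\subsection{A Doubling Schedule for the Parameters}\label{sec:doubling}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Abort a run of Algorithm 1 as soon as one of the following happens: a call in step 2 fails, an iteration starts with $V>\sigma$, a projector has rank above $1024k$, or the number of iterations exceeds $\lceil8\ln(1/\delta)\rceil$. Every call that is made then has $\delta\le\tau\le1$. On any game, a run therefore costs $O(\log(1/\delta))$ times \eqref{eq:callcost}, and a run that is not aborted returns a profile with $V\le\delta$. By Lemmas~\ref{lem:tame} and~\ref{lem:decrease}, a run is not aborted if the game is separated with the parameters used.

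Start with $b=\lceil\log_2n\rceil$. Run the algorithm with parameters
\[
k_b=\lceil\sqrt b\,\rceil,\qquad\rho_b=\frac{\log_2n}{b},
\]
and double $b$ after each aborted run. The run for $b$ makes $O(b\log(1/\delta))$ queries and $n^3\poly(b)\log^2(1/\delta)$ other operations.

Suppose the game is $(k,\rho)$-separated, and put $b^*=k^2+\rho^{-1}\log_2n$. If $b\ge b^*$, then $k_b\ge k$ and $\rho_b\le\rho$, so the run succeeds. The last value of $b$ is thus at most $2b^*$, and summing over the runs gives both bounds. Every game is $(n,1)$-separated, so the procedure always terminates.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that both terms of the query bound are needed, and that separation is needed for both players.

\begin{theorem}\label{thm:lower}
Fix a deterministic algorithm that makes at most $T$ gradient queries and outputs a profile $(X,Y)$.
\begin{enumerate}
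\item[(a)] Let $k\ge3$ and $T<k^2/2-2$. There is a game with $n=k$, hence $(k,\rho)$-separated for every $\rho$, on which $V(X,Y)>1/(4k^4)$.
\item[(b)] Let $0<\rho\le1/20$. There is a $(1,\rho)$-separated game with $n=2T+7$ on which
\[
V(X,Y)\ge\frac{3\rho}{16}\,e^{-8\rho(T+1)}.
\]
\item[(c)] There is a game with $n=2T+5$ on which $V(X,Y)\ge1/(16(T+2)^2)$, although at every profile the largest eigenvalue of the row player's payoff operator exceeds all the others by at least $1/8$.
\end{enumerate}
\end{theorem}

All three parts use the following standard adversary argument.

\begin{lemma}\label{lem:chain}
Let $N\ge T+2$ and $d\ge2N$. Fix a tridiagonal $J\in\R^{N\times N}$ and unit vectors $u_1,w_1\in\R^d$. Consider a deterministic algorithm that makes at most $T$ queries $(\xi,\zeta)\mapsto(B\zeta,B^\top\xi)$ and then outputs a pair $(\xi,\zeta)\in\R^d\times\R^d$. There are orthonormal families $u_1,\dots,u_N$ and $w_1,\dots,w_N$ such that, for $B=\sum_{i,j}J_{ij}u_iw_j^\top$, the output satisfies $\xi\perp u_i$ and $\zeta\perp w_i$ for all $i>T+1$.
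\end{lemma}
\begin{proof}
We may assume that exactly $T$ queries are made. After seeing query number $s$, choose a unit vector $u_{s+1}$ orthogonal to $u_1,\dots,u_s$ and to all vectors $\xi$ queried so far. Choose $w_{s+1}$ likewise. All later vectors will also be orthogonal to this query. Since $J$ is tridiagonal, the answer involves only vectors with index at most $s+1$, so it can be given now. After the output, choose the remaining vectors orthogonal to the earlier ones, to all queries and to the output. There is room because $N+T+1\le d$.
\end{proof}

Below, each payoff is affine in each of the two states, and so defines a unique linear map $\A$. The matrix $B$ enters only through a multiple of $\ip{\xi(X)}{B\zeta(Y)}$, for fixed linear maps $\xi,\zeta$. One query to $B$ therefore simulates a gradient query, and Lemma~\ref{lem:chain} applies. Every $J$ that we use has absolute row and column sums at most $1$, so $B$ has operator norm at most $1$.

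\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a) and (c), let $J_{ii}=1/2$ and $J_{i+1,i}=-1/2$, with all other entries zero. For $\beta>0$, define the residual $r(\zeta)=B\zeta-\frac\beta2u_1$. It vanishes at $\zeta^*=\beta\sum_iw_i$, which has norm $\beta\sqrt N$. Also $\ip{r(\zeta)}{\sum_iu_i}=\frac12\ip\zeta{w_N}-\frac\beta2$. The output in Lemma~\ref{lem:chain} has $\zeta\perp w_N$, and hence
\begin{equation}\label{eq:residual}
|r(\zeta)|\ge\frac{\beta}{2\sqrt N}.
\end{equation}

\emph{Part (a).} Let $n=k$, $d=k^2-1$ and $N=\lfloor d/2\rfloor$. The assumption on $T$ gives $N\ge T+2$. Let $\xi(X)$ and $\zeta(Y)$ be the coordinates of the traceless parts of $X$ and $Y$ in an orthonormal basis. These vectors have norm at most $1$, and every vector of norm at most $1/k$ arises from a state. Take $\beta=1/(k\sqrt N)$ and the payoff
\[
\tfrac12+\tfrac14\ip{\xi}{r(\zeta)}\in[0,1].
\]
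The vector $\zeta^*$ arises from a state, so $v\le1/2$. Against the output, the row player can choose $\xi=r(\zeta)/(k|r(\zeta)|)$. By \eqref{eq:residual},
\[
V(X,Y)\ge\up(Y)-\frac12\ge\frac{|r(\zeta)|}{4k}\ge\frac1{8k^2N}>\frac1{4k^4}.
\]

For the other two parts, let $d=2N$ and $n=d+1$, with coordinates $0,\dots,d$. Put $\xi(X)=(\operatorname{Re}X_{i0})_{i=1}^d$ and $\zeta(Y)=(\operatorname{Re}Y_{i0})_{i=1}^d$. For a state, $|\xi|^2\le X_{00}(1-X_{00})\le1/4$. Every $\zeta$ of norm $1/2$ arises from the projector onto $e_0+2\zeta$. For $g\in\R^d$, let
\[
H(g)=\begin{pmatrix}\rho&g^\top/2\\g/2&0\end{pmatrix},\qquad\text{so that}\qquad
\ip X{H(g)}=\rho X_{00}+\ip{\xi(X)}g.
\]
The eigenvalues of $H(g)$ are $\big(\rho\pm\sqrt{\rho^2+|g|^2}\big)/2$ and $0$. The largest exceeds all the others by at least $\rho$, and its eigenprojector $X_g$ satisfies
\begin{equation}\label{eq:top}
\xi(X_g)=\frac{g}{2\sqrt{\rho^2+|g|^2}}.
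\end{equation}

\emph{Part (c).} Let $N=T+2$, $\rho=1/8$ and $\beta=1/(2\sqrt N)$. Take the payoff
\[
\tfrac12+\rho X_{00}+\ip\xi{r(\zeta)}\in[0,1].
\]
Then $\A(Y)=\frac12I+H(r(\zeta))$ has the stated eigenvalue gap. Since $|\zeta^*|=1/2$, the residual can be made zero, and $v=\frac12+\rho$. By \eqref{eq:residual}, the output has $|r(\zeta)|\ge r_0$, where $r_0=1/(4N)\le1/8$. Therefore
\[
V(X,Y)\ge\up(Y)-v\ge\frac{\sqrt{\rho^2+r_0^2}-\rho}2
=\frac{r_0^2}{2\big(\sqrt{\rho^2+r_0^2}+\rho\big)}\ge r_0^2.
\]

\emph{Part (b).} Let $N=T+3$, and define $a\in(0,1)$ by $(a^{-1}-a)/2=4\rho$. Since $\sinh x\ge x$ for $x\ge0$, we have $a\ge e^{-4\rho}>4/5$. Let $J$ be tridiagonal and skew-symmetric, with $J_{i+1,i}=1/2$ for $i\le N-2$ and $J_{N,N-1}=\sqrt{1-a^2}/2$. Put
\[
C=\frac{\sqrt{3(1-a^2)}}4,\qquad\beta=\frac C{2a},\qquad
c_i=Ca^{i-1}\ \ (i<N),\qquad c_N=\frac{Ca^{N-1}}{\sqrt{1-a^2}}.
\]
Substituting in each row, and summing a geometric series, we obtain
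\begin{equation}\label{eq:c}
Jc+\beta e_1=4\rho c,\qquad\sum_{i>j}c_i^2=\frac3{16}a^{2j}\quad(0\le j<N).
\end{equation}
Take the payoff
\[
\tfrac12+\rho(X_{00}-Y_{00})+\ip\xi{B\zeta}+\beta\ip{u_1}\xi-\beta\ip{w_1}\zeta.
\]
Since $\beta^2=3\rho/(8a)<1/25$, it differs from $1/2$ by at most $\rho+1/4+\beta\le1/2$. Up to multiples of $I$, the payoff operators are $\A(Y)=H(B\zeta+\beta u_1)$ and $\A^*(X)=-H(\beta w_1-B^\top\xi)$. So the game is $(1,\rho)$-separated.

Let $\xi^*=\sum_ic_iu_i$ and $\zeta^*=\sum_ic_iw_i$. Let $X^*$ and $Y^*$ be the top eigenprojectors of $H(4\rho\xi^*)$ and $H(4\rho\zeta^*)$. Since $|4\rho c|^2=3\rho^2$, equation \eqref{eq:top} gives $\xi(X^*)=\xi^*$ and $\zeta(Y^*)=\zeta^*$. By \eqref{eq:c} and $J^\top=-J$,
\[
B\zeta^*+\beta u_1=4\rho\xi^*,\qquad\beta w_1-B^\top\xi^*=4\rho\zeta^*.
\]
Thus $X^*$ and $Y^*$ are best responses to each other. For every profile,
\[
V(X,Y)\ge v-\ip X{\A(Y^*)}\ge\rho\big(1-\ip X{X^*}\big)
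\ge\frac\rho2\|X-X^*\|_F^2\ge\rho\,|\xi(X)-\xi^*|^2.
\]
For the output, Lemma~\ref{lem:chain} and \eqref{eq:c} give $|\xi(X)-\xi^*|^2\ge\frac3{16}a^{2(T+1)}\ge\frac3{16}e^{-8\rho(T+1)}$.
\end{proof}

\section{Conclusions}

Up to logarithmic factors in $n$ and $1/\delta$, the deterministic gradient complexity of solving $(k,\rho)$-separated quantum games to high accuracy is $k^2+1/\rho$, and descent on the duality gap attains it. The first term pays for the near-best responses, which may be arbitrarily ill-conditioned. The second pays for the rest of the game.

We do not know whether the term $k^2$ must be multiplied by $\log(1/\delta)$, or whether the payoffs learned in one iteration can be reused after the eigenspaces have moved. Our lower bounds do not cover randomized algorithms. Finally, the constants and the ellipsoid subroutine were chosen to keep the proofs short. A practical version would need a faster low-dimensional solver and an analysis in finite precision.

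\appendix

\section{Missing Proofs from Section~\ref{sec:alg}}\label{app:solver}

We use the notation of Lemma~\ref{lem:solver}. Let $\Omega=\D_m\times\W$. For $z=(\Xi,\hat Y,Z)$, put
\[
\|z\|^2=\|\Xi\|_1^2+\|\hat Y\|_1^2+\|Z\|_F^2.
\]
The dual norm $\|\cdot\|_*$ and the Euclidean norm satisfy $\|z\|_*\le|z|\le\|z\|$. On $\Omega$ define
\[
h(z)=\tr(\Xi\ln\Xi)+\tr(\hat Y\ln\hat Y)+\tfrac12\|Z\|_F^2,
\]
and let $\psi(\theta)=\max_{z\in\Omega}\{\ip\theta z-h(z)\}$. The range of $h$ has length $\Theta=\ln(mn)+R^2/2$.

The quantum Pinsker inequality states that $\tr(S(\ln S-\ln S'))\ge\frac12\|S-S'\|_1^2$ for states $S,S'$ \cite{Wat18}. It implies that $h$ is $1$-strongly convex on $\Omega$ for $\|\cdot\|$. Hence the maximizer in the definition of $\psi$ is $\nabla\psi(\theta)$, and $\nabla\psi$ is monotone and $1$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$. Moreover,
\begin{align}
\psi(\theta')&\le\psi(\theta)+\ip{\theta'-\theta}{\nabla\psi(\theta)}+\tfrac12\|\theta'-\theta\|_*^2,\label{eq:smooth}\\
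\ip\theta z-h(z)&\le\psi(\theta)-\tfrac12\|z-\nabla\psi(\theta)\|^2\qquad(z\in\Omega).\label{eq:strong}
\end{align}
The point $\nabla\psi(\theta)$ consists of two normalized matrix exponentials and a projection onto a ball, so it costs $O(n^3)$ operations.

\subsection{The Implicit Step}

\begin{lemma}\label{lem:implicit}
Let $K$ be an explicitly given skew-symmetric linear map on $\HH_m\times\HH_n\times\HH_n$, whose range lies in a given subspace $\mathcal S$ of dimension at most $2q$. Let $|K|$ be its Euclidean operator norm, and let $\Lambda\ge(|K|+3)(R+2)$. For any $\theta$ and $\kappa\in(0,1]$, one can compute $z\in\Omega$ with
\[
\|z-\nabla\psi(\theta-Kz)\|\le\kappa
\]
in $O((q+1)^2(n^3+qn^2)\log(\Lambda/\kappa))$ operations.
\end{lemma}
\begin{proof}
If $K=0$, return $\nabla\psi(\theta)$. Otherwise let $\Pi$ be the orthogonal projector onto $\mathcal S$. Since $K$ is skew-symmetric, $K=K\Pi$. For $p=(a,c)\in\mathcal S\times\mathcal S$, put
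\[
z(a)=\nabla\psi(\theta-a),\qquad G(p)=\big(c-\Pi z(a),\ Kc-a\big).
\]
The linear part of $G$ is skew-symmetric, and $a\mapsto-\Pi z(a)$ is monotone on $\mathcal S$. So $G$ is monotone, and it is $(|K|+2)$-Lipschitz. From $a-Kz(a)=(a-Kc)+K(c-\Pi z(a))$ we get
\begin{equation}\label{eq:res}
\|z(a)-\nabla\psi(\theta-Kz(a))\|\le|a-Kz(a)|\le\Lambda|G(p)|.
\end{equation}

By Brouwer's theorem, some $z^\circ\in\Omega$ satisfies $z^\circ=\nabla\psi(\theta-Kz^\circ)$. Then $p^\circ=(Kz^\circ,\Pi z^\circ)$ is a zero of $G$, and $|p^\circ|\le\Lambda$. Let $\mu=\kappa/(2\Lambda^2)$ and $G_\mu(p)=G(p)+\mu p$. This map is $\mu$-strongly monotone and $\Lambda$-Lipschitz, so it has a unique zero $p_\mu$. Monotonicity of $G$ gives $\ip{-\mu p_\mu}{p_\mu-p^\circ}\ge0$, and hence $|p_\mu|\le\Lambda$.

Run the central-cut ellipsoid method in $\mathcal S\times\mathcal S$, starting from the ball of radius $\Lambda+1$ about the origin. Let $p$ be the current center. If $|G_\mu(p)|\le\mu$, stop. In that case strong monotonicity gives $|p-p_\mu|\le1$, so $|G(p)|\le\mu(\Lambda+2)\le2\Lambda\mu$. By \eqref{eq:res}, $z(a)$ is the required point. Otherwise,
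\[
\ip{G_\mu(p)}{p-p_\mu}\ge\mu|p-p_\mu|^2\ge\frac\mu{\Lambda^2}|G_\mu(p)|^2\ge\frac{\mu^2}{\Lambda^2}|G_\mu(p)|.
\]
We then cut with the halfspace $\{p':\ip{G_\mu(p)}{p-p'}\ge0\}$. It contains the ball of radius $\mu^2/\Lambda^2$ about $p_\mu$, so every ellipsoid contains this ball.

In dimension $\ell\le4q$, a central cut multiplies the volume by at most $e^{-1/(2\ell+2)}$ \cite{GLS88}. The method therefore stops after $O(q^2\log(\Lambda/\kappa))$ cuts. In an orthonormal basis of $\mathcal S$, computed in $O(q^2n^2)$ operations, each cut costs $O(n^3+qn^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:solver}}

For $z=(\Xi,w)$, let $Fz=(-\LL(w),\LL^*(\Xi))$. Define $F_\K$ and $F_\U$ in the same way, so that $F=F_\K+F_\U$. All three maps are skew-symmetric. By \eqref{eq:U}, $\|F_\U z\|_*\le4\|z\|$ for all $z$. On $\Omega$ we have $\|Fz\|_*\le\Gamma$, where $\Gamma=(M+4)(R+2)$.

Let $T=\lceil8(\Theta+1)/\alpha\rceil$, $\kappa=1/(\Gamma T)$ and $\theta_0=0$. For $s=0,\dots,T-1$, put $g_s=\nabla\psi(\theta_s)$, and use Lemma~\ref{lem:implicit} to find $z_s\in\Omega$ with $\|z_s-z'_s\|\le\kappa$, where
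\[
z'_s=\nabla\psi(\theta'_s),\qquad\theta'_s=\theta_s-\tfrac18F_\U g_s-\tfrac18F_\K z_s.
\]
Then set $\theta_{s+1}=\theta_s-\frac18Fz_s$. Each step applies $F_\U$ twice. The range of $F_\K$ lies in the span of $2q$ known vectors, and its Euclidean operator norm is $O(nM)$. So Lemma~\ref{lem:implicit} gives the stated cost per step.

We have $\theta_{s+1}-\theta'_s=-\frac18F_\U(z_s-g_s)$, whose dual norm is at most $\frac12\|z_s-g_s\|$. Apply \eqref{eq:smooth} at $\theta'_s$, and then \eqref{eq:strong} at $\theta_s$:
\begin{align*}
\psi(\theta_{s+1})
&\le\ip{\theta_{s+1}}{z'_s}-h(z'_s)+\tfrac18\|z_s-g_s\|^2\\
&\le\psi(\theta_s)-\tfrac18\ip{Fz_s}{z'_s}-\tfrac12\|z'_s-g_s\|^2+\tfrac18\|z_s-g_s\|^2.
\end{align*}
Since $\ip{Fz_s}{z_s}=0$, we have $|\ip{Fz_s}{z'_s}|\le\Gamma\kappa$. Also $\|z_s-g_s\|^2\le2\|z'_s-g_s\|^2+2\kappa^2$. Therefore
\[
\psi(\theta_{s+1})\le\psi(\theta_s)+\frac{\Gamma\kappa}8+\frac{\kappa^2}4\le\psi(\theta_s)+\frac1T.
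\]

Let $\bar z=(\Xi,w)$ be the average of $z_0,\dots,z_{T-1}$, so that $\theta_T=-\frac T8F\bar z$. For every $z\in\Omega$,
\[
-\frac T8\ip{F\bar z}z-h(z)\le\psi(\theta_T)\le\psi(0)+1=1-\min_\Omega h.
\]
Thus $\max_{z\in\Omega}\ip{-F\bar z}z\le8(\Theta+1)/T\le\alpha$. This maximum is the left-hand side of \eqref{eq:auxgap}, which completes the proof.\qed

\end{document}
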